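\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
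\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\textsf{Relay}}

\title{Minimax Regret on Every Set of Rounds\\ for Discounted MDPs with Feature Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regret bound for the first $T$ rounds allows a learner to keep making large mistakes forever. We study a stronger guarantee for discounted Markov Decision Processes (MDPs) whose transition kernel is linear in a $d$-dimensional feature mapping. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. We give a deterministic algorithm such that, with probability at least $1-\delta$, the regret on \emph{every} finite set $I$ of rounds, even one chosen in hindsight, is
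\[
O\Big(H^{3/2}\sqrt{d\,\big(d+\log(\iota/\delta)\big)\,\iota\,|I|}\Big),\qquad \iota=\log(ed|I|).
\]
There is no lower-order term and no hidden logarithm. The same algorithm has sample complexity of exploration $\tilde O(d^2H^3/\epsilon^2)$ for all accuracies $\epsilon$ at once, where the best previous bound is $\tilde O((d^2H^4+H^6)/\epsilon^2)$. It adapts to the variance of the optimal value function, and its total regret is finite when the action gaps are bounded away from zero. We also prove lower bounds. Among deterministic policies, both rates are optimal up to absolute constants, including the iterated logarithm, for polynomially large $|I|$ and $1/\epsilon$.
\end{abstract}

\section{Introduction}

Feature mappings allow a reinforcement learning (RL) agent to act in state spaces that are far too large to enumerate. A basic model for studying them is the linear kernel MDP, also called the linear mixture MDP, in which the transition kernel is an unknown linear combination of $d$ known features. \citet{zhou2021provably} studied this model under discounting, with a single trajectory and no simulator. With $H=1/(1-\gamma)$, their algorithm UCLK has regret $\tilde O(dH^2\sqrt T)$ over the first $T$ rounds, and they proved a lower bound of $\Omega(dH^{3/2}\sqrt T)$. \citet{zhou2021nearly} then matched this lower bound up to logarithmic factors when $d$ and $T$ are large.

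These results control the sum of the suboptimalities over an initial segment of time. They say little about a short window late in the run, and they do not bound the total number of rounds in which the agent is more than $\epsilon$ from optimal. That number is the sample complexity of exploration \citep{kakade2003sample}, the classical criterion for discounted MDPs. The best bound on it that we know of for linear kernel MDPs is $\tilde O((d^2H^4+H^6)/\epsilon^2)$, due to \citet{chen2022sample}. Initial segments, late windows and the set of bad rounds are all sets of rounds, which suggests the following question.

\begin{center}
\emph{What is the smallest regret that one algorithm can guarantee on all sets of rounds at once?}
\end{center}

We determine this quantity up to an absolute constant for large sets, in the policy class of \citet{zhou2021provably}. Our results are as follows.
\begin{itemize}
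\item We propose an algorithm, \alg, whose regret on every finite set $I$ is $\tilde O(dH^{3/2}\sqrt{|I|})$. The logarithmic factors are explicit and do not depend on where $I$ lies in time. The bound holds for all $d$, $\gamma$ and $|I|$. Already for $I=\{1,\dots,T\}$ it improves the bounds of \citet{zhou2021provably} and \citet{zhou2021nearly}.
\item On the same event, \alg{} is $\epsilon$-suboptimal in $\tilde O(d^2H^3/\epsilon^2)$ rounds for every $\epsilon\in(0,H]$. Its regret adapts to the variance and the span of the optimal value function. If every nonzero action gap is at least $g_{\min}$, its regret over the entire infinite run is $\tilde O(d^2H^3/g_{\min})$. None of these quantities is an input.
\item We prove matching lower bounds. In particular, for $\epsilon\le c\sqrt{H/d}$ and $\delta\le c$, the minimax sample complexity of exploration of deterministic policies is
\begin{equation}\label{eq:rate}
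\Theta\bigg(\frac{dH^3}{\epsilon^2}\Big(d+\log\frac1\delta+\log\log\frac H\epsilon\Big)\log\frac H\epsilon\bigg).
\end{equation}
The part of the lower bound that is proportional to $d^2$ also holds for randomized policies.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:sketch} outlines their proofs. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\medskip\noindent\textbf{Notation}
Vectors and matrices are bold, and $\|\xb\|_{\bSigma}^2=\xb^\top\bSigma\xb$. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\DD=\{1,2,4,8,\dots\}$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants, while $\tilde O$ also hides logarithmic factors.

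\section{Related Work}\label{sec:related}

\noindent\textbf{Regret in linear kernel MDPs.}
\citet{jia2020model} and \citet{ayoub2020model} introduced value-targeted regression for the episodic model. UCLK combines it with the extended value iteration of \citet{jaksch2010near}, and we keep both components. The algorithm UCLK$^+$ of \citet{zhou2021nearly} weights the regression by estimated variances. Its regret bound reduces to $\tilde O(dH^{3/2}\sqrt T)$ when $d\ge H$ and $T$ is large. For episodic problems, \citet{zhou2022computationally} made the weights depend on uncertainty as well as variance, and \citet{zhao2023variance} obtained variance-dependent bounds. Our variance proxy follows the idea of \citet{zhou2022computationally}. In infinite-horizon problems, \citet{chae2024learning} gave span-dependent bounds for average-reward linear mixture MDPs, and \citet{zamir2026optimal} gave variance-dependent bounds for tabular MDPs. All of these results concern initial segments of time.

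\medskip\noindent\textbf{Sample complexity of exploration.}
\citet{lattimore2012pac} established the rate $H^3/\epsilon^2$ for tabular MDPs. Their lower bound delays the agent before each decision so that one mistake is counted about $H$ times, and we use the same device. \citet{dann2017unifying} introduced uniform-PAC bounds, which hold for all $\epsilon$ simultaneously. \citet{he2021uniform} obtained such bounds with linear function approximation by sorting samples into levels according to their uncertainty. \citet{chen2022sample} extended that approach to our setting, and theirs is the closest earlier result. Our levels are a nested variant of these partitions.

\medskip\noindent\textbf{Gap-dependent regret.}
\citet{he2021logarithmic} proved polylogarithmic regret for episodic linear mixture MDPs. \citet{zhang2024achieving} proved a high-probability bound that is independent of the number of episodes for linear MDPs, which form a different class. Our gap-dependent argument is related to the clipping technique of \citet{simchowitz2019non}.

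\medskip\noindent\textbf{Logarithmic factors in linear bandits.}
The confidence sets of \citet{abbasi2011improved} have squared radius of order $d\log T$ and lead to regret $O(d\sqrt T\log T)$. \citet{li2021tight} obtained $d\sqrt{T\log T}$ up to iterated logarithms. \citet{li2019nearly} showed that the factor $\sqrt{\log T}$ is necessary by making the learner find the parameter one digit at a time, and our lower bound builds on that idea. To remove $\log T$ from the radius we use least squares with forgetting, a tool usually applied to nonstationary problems \citep{russac2019weighted}.

\section{Preliminaries}\label{sec:prelim}

A discounted MDP consists of a countable state space $\cS$, a finite action space $\cA$, a discount factor $\gamma\in[0,1)$, a known reward $r:\cS\times\cA\to[0,1]$ and a transition kernel $\PP$. Finiteness of $\cA$ serves only to ensure that maxima are attained. Put $H=1/(1-\gamma)$. For bounded $V:\cS\to\RR$, let $[\PP V](s,a)$ and $[\VV V](s,a)$ be the mean and the variance of $V(s')$ under $s'\sim\PP(\cdot|s,a)$. The optimal value functions satisfy $Q^*=r+\gamma\PP V^*$ and $V^*(\cdot)=\max_aQ^*(\cdot,a)$, and take values in $[0,H]$.

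\begin{definition}[\citealp{zhou2021provably}]\label{def:mdp}
The MDP is a \emph{linear kernel MDP} if $\PP(s'|s,a)=\la\bphi(s'|s,a),\btheta^*\ra$ for a known mapping $\bphi$ into $\RR^d$ and an unknown $\btheta^*$ with $\|\btheta^*\|_2\le\sqrt d$. In addition, $\bphi_V(s,a)=\sum_{s'}\bphi(s'|s,a)V(s')$ must satisfy $\|\bphi_V(s,a)\|_2\le\sqrt d$ for all $(s,a)$ and all $V:\cS\to[0,1]$.
\end{definition}

Thus $\PP V=\la\bphi_V,\btheta^*\ra$. Let $\cB$ be the set of all $\btheta$ with $\|\btheta\|_2\le\sqrt d$ for which $\la\bphi,\btheta\ra$ is a transition kernel. This set is known, convex and compact, and it contains $\btheta^*$.

As in \citet{zhou2021provably}, a policy $\pi$ maps each history $(s_1,a_1,\dots,s_t)$ to an action $a_t$. We call such policies deterministic, to distinguish them from randomized ones. Let $\EE_t$ and $\Var_t$ be the conditional mean and variance given this history. The suboptimality in round $t$ is
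\[
\Delta_t=V^*(s_t)-V_t^\pi\in[0,H],\qquad\text{where}\quad V_t^\pi=\EE_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i}).
\]

\begin{definition}
The regret on a set $I$ of rounds is $\Reg(I)=\sum_{t\in I}\Delta_t$. The number of $\epsilon$-suboptimal rounds is $N(\epsilon)=|\{t\ge1:\Delta_t>\epsilon\}|$.
\end{definition}

The regret of \citet{zhou2021provably}, which they adapted from \citet{liu2020regret}, is $\Reg([T])$. A bound on $N(\epsilon)$ that holds with probability $1-\delta$ is a bound on the sample complexity of exploration.

The action gap in round $t$ is $g_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$. The Bellman equation gives
\begin{equation}\label{eq:delta}
\Delta_t=\EE_t[g_t+\gamma\Delta_{t+1}].
\end{equation}
We write $g_{\min}$ for the infimum of the positive values of $V^*(s)-Q^*(s,a)$, and $H_*=\sup V^*-\inf V^*\le H$ for the span of $V^*$. Finally, define
\[
\nu_t=[\VV V^*](s_t,a_t),\qquad W_t=\EE_t\sum_{i\ge0}\gamma^{i+1}\nu_{t+i}.
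\]
The discounted variance $W_t$ vanishes in deterministic MDPs. In general it is at most $2H_*V^*(s_t)$, by Lemma~\ref{lem:variance}.

\section{The Proposed Algorithm}\label{sec:alg}

\alg{} is given in Algorithm~\ref{alg:main}. In each round it computes a \emph{width} $w_t\in(0,1]$, which measures how uncertain the current transition is relative to its noise. The width determines how much weight the new sample receives, how much old data is forgotten, and how quickly the policy may change. The algorithm keeps one estimator $(\hat\btheta^L,\bSigma^L)$ for each \emph{level} $L\in\DD$. Level $L$ uses only rounds of width above $e^{-L}$, and its squared confidence radius is
\begin{equation}\label{eq:beta}
\beta_L=16\big(d+\log(16L/\delta)\big).
\end{equation}

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Confidence parameter $\delta\in(0,1)$, an arbitrary point $\btheta_0\in\cB$
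\STATE $t\leftarrow1$, $\cC_0\leftarrow\cB$, $Q_0\equiv H$, $V_0\equiv H$; \ $\hat\btheta^L\leftarrow\mathbf 0$ and $\bSigma^L\leftarrow\frac{\beta_L}{2d}\mathbf I$ for $L\in\DD$
\FOR{epochs $k=1,2,\dots$}
\STATE $t_k\leftarrow t$, $\kappa\leftarrow0$
\STATE $\cC_k\leftarrow\{\btheta\in\cB:\|\btheta-\hat\btheta^L\|_{\bSigma^L}^2\le\beta_L\text{ for all levels }L\le k\}$; if this is empty, $\cC_k\leftarrow\{\btheta_0\}$
\STATE Compute $Q_k$ and $V_k$ by $\lceil kH\rceil$ steps of \eqref{eq:evi}
\REPEAT
\STATE $j_t\leftarrow k-1$ if $V_{k-1}(s_t)-H\kappa>V_k(s_t)$, and $j_t\leftarrow k$ otherwise
\STATE Choose $a_t\in\arg\max_aQ_{j_t}(s_t,a)$, and compute $\psi_t$ and $w_t$ as in \eqref{eq:tests}--\eqref{eq:width}
\STATE Play $a_t$ and observe $s_{t+1}$; set $\xb_t\leftarrow\bphi_{\psi_t}(s_t,a_t)$ and $y_t\leftarrow\psi_t(s_{t+1})$
\STATE Apply the update \eqref{eq:update} to every level $L\le j_t$ with $w_t>e^{-L}$
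\STATE $\kappa\leftarrow\kappa+w_t/d$, $t\leftarrow t+1$
\UNTIL{$\kappa\ge1$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Planning phase}
Epoch $k$ begins with extended value iteration over $\cC_k$, as in UCLK. Starting from $Q^{(0)}\equiv H$, let
\begin{equation}\label{eq:evi}
V^{(u)}(\cdot)=\max_aQ^{(u)}(\cdot,a),\qquad Q^{(u+1)}(\cdot,\cdot)=r(\cdot,\cdot)+\gamma\max_{\btheta\in\cC_k}\la\btheta,\bphi_{V^{(u)}}(\cdot,\cdot)\ra .
\end{equation}
The pair $(Q_k,V_k)$ is the iterate with $u=\lceil kH\rceil$. We call it plan $k$.

\medskip\noindent\textbf{Execution phase}
An abrupt change of plan can spoil the value of the preceding $H$ rounds. An infinite run has infinitely many changes, so we cannot pay this price each time. Instead, \alg{} lets the old plan compete with the new one, under a handicap $H\kappa$ that grows with the accumulated width. The value promised to the agent then falls by at most $Hw_t$ in round $t$. \citet{hong2025computationally} also limit the drop between successive value functions, by a clipping rule, for average-reward linear MDPs.

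The width is computed from two test functions with values in $[0,1]$. With $j=j_t$, let
\begin{equation}\label{eq:tests}
\psi_{t,1}=V_j/H,\qquad v_t=\max_{\btheta\in\cC_j}\la\btheta,\bphi_{\psi_{t,1}}(s_t,a_t)\ra,\qquad\psi_{t,2}=(\psi_{t,1}-v_t)^2 .
\end{equation}
Their uncertainty is
\begin{equation}\label{eq:b}
b_t=\max_{\psi\in\{\psi_{t,1},\psi_{t,2}\}}\ \max_{\btheta,\btheta'\in\cC_j}\la\btheta-\btheta',\bphi_\psi(s_t,a_t)\ra\in[0,1],
\end{equation}
and $\psi_t$ is a test function that attains the maximum. With the convention $0/0=0$, set
\begin{equation}\label{eq:width}
\sigma_t^2=\max\Big\{b_t,\ \max_{\btheta\in\cC_j}\la\btheta,\bphi_{\psi_{t,2}}(s_t,a_t)\ra\Big\},\qquad w_t=\max\big\{b_t^2/\sigma_t^2,\ e^{-j}\big\}.
\end{equation}
All ties are broken by a fixed rule, so these quantities are determined before $s_{t+1}$ is seen.

\medskip\noindent\textbf{Regression with forgetting}
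We say that level $L$ \emph{accepts} round $t$ if $L\le j_t$ and $w_t>e^{-L}$. In that case, dropping the superscript $L$, it performs the update
\begin{equation}\label{eq:update}
\begin{gathered}
q_t=\frac{w_t}{8\beta_L},\qquad\alpha_t=\frac{q_t}{\|\xb_t\|_{\bSigma^{-1}}^2},\qquad\bSigma'=\bSigma+\alpha_t\xb_t\xb_t^\top,\\
\hat\btheta\leftarrow(\bSigma')^{-1}\big(\bSigma\hat\btheta+\alpha_ty_t\xb_t\big),\qquad\bSigma\leftarrow(1+q_t)^{-1/(2d)}\bSigma'.
\end{gathered}
\end{equation}
An accepted round has $w_t>e^{-j_t}$, so $b_t>0$ and $\xb_t\ne\mathbf 0$. The update is a step of weighted least squares followed by a small inflation of the ellipsoid. The inflation gives up half of the gain in $\log\det\bSigma$. In return it keeps the squared estimation error of order $d$, rather than $d$ times a logarithm.

\medskip\noindent\textbf{Implementation}
Like UCLK, \alg{} needs to evaluate integrals $\bphi_V(s,a)$ and to maximize linear functions over a convex confidence set. We make no claim about the cost of these two operations. A completed epoch has total width at least $d$, so Lemma~\ref{lem:total} with $L\approx\log(eT)$ shows that the first $T$ rounds contain $\tilde O(d)$ epochs. Level $L$ is untouched before epoch $L$, so at most $1+\log_2k$ estimators are stored in epoch $k$.

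\section{Main Theory}\label{sec:main}

The upper and lower bounds are expressed through the same function,
\[
\Gamma(\ell)=d\,\ell\,\big(d+\log(\ell/\delta)\big),\qquad\ell\ge1 .
\]
It is increasing, and $\Gamma(a\ell)\le a^2\Gamma(\ell)$ for $a\ge1$. Its argument is always a logarithm, so $\Gamma=\tilde O(d^2)$. We abbreviate $\Gamma_n=\Gamma(\log(edn))$ and $\iota_\epsilon=\log(edH^3/\epsilon^2)$.

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:main} on any linear kernel MDP from any initial state. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] For every $n\ge1$ and every set $I$ of $n$ rounds,
\begin{align}
\Reg(I)&\le CH^{3/2}\sqrt{n\,\Gamma_n},\label{eq:worst}\\
\Reg(I)&\le C\Big(H\,\Gamma_n\sum_{t\in I}W_t\Big)^{1/2}+CH^2\Gamma_n.\label{eq:adaptive}
\end{align}
\item[(b)] For every $\epsilon\in(0,H]$, we have $N(\epsilon)\le CH^2(H_*+\epsilon)\,\Gamma(\iota_\epsilon)/\epsilon^2$.
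\item[(c)] If $g_{\min}\in(0,H]$, then $\sum_{t=1}^\infty\Delta_t\le CH^2(H_*+g_{\min})\,\Gamma(\iota_{g_{\min}})/g_{\min}$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $I=[T]$, the bound \eqref{eq:worst} improves Theorem 5.1 of \citet{zhou2021provably} by a factor $\sqrt H$ and also reduces its logarithmic factors. In contrast to the bound for UCLK$^+$, it gives the rate $dH^{3/2}\sqrt T$ with no condition on $d$ or $T$. The same bound holds for any $T$ rounds, however late or scattered. By Lemma~\ref{lem:variance}, \eqref{eq:adaptive} also gives $\Reg(I)=\tilde O(dH\sqrt{H_*n}+d^2H^2)$ without knowledge of $H_*$.
\end{remark}

\begin{remark}
Since $H_*\le H$, part (b) is a uniform-PAC bound of $\tilde O(d^2H^3/\epsilon^2)$. It saves a factor $H$ in the first term of the bound of \citet{chen2022sample} and removes the second term, $H^6/\epsilon^2$.
\end{remark}

We now turn to lower bounds. A \emph{family} is a finite set of $d$-dimensional linear kernel MDPs that share $\cS,\cA,\gamma,r,\bphi$ and $s_1$, and differ only in $\btheta^*$. The policy may depend on the family and on $\epsilon$, $n$ and $\delta$.

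\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1/e]$ such that the following hold for all $d\ge2$, $\gamma\in[1/2,1)$ and $\delta\in(0,c]$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,cH]$ there is a family such that every deterministic policy, on some member of it, satisfies
\[
N(\epsilon)\ge cH^3\,\Gamma\big(\log(H/\epsilon)\big)/\epsilon^2
\]
with probability greater than $\delta$. The same is true for randomized policies with $d^2\log(H/\epsilon)$ in place of $\Gamma(\log(H/\epsilon))$.
\item[(b)] For every integer $n\ge(H\Gamma_n)^2$ there is a family such that every deterministic policy, on some member of it, has with probability greater than $\delta$ a set $I$ of $n$ rounds with $\Reg(I)\ge cH^{3/2}\sqrt{n\,\Gamma_n}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) matches \eqref{eq:worst} up to an absolute constant. If $\epsilon\le c\sqrt{H/d}$, then $\iota_\epsilon\le4\log(H/\epsilon)$, so part (a) and Theorem~\ref{thm:upper}(b) together prove \eqref{eq:rate}. In this range, a deterministic policy tuned to one accuracy gains at most a constant factor over \alg{} in the worst case. For $c\sqrt{H/d}<\epsilon\le cH$, the two bounds differ only in the logarithm at which $\Gamma$ is evaluated.
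\end{remark}

\section{Proof Sketch of the Main Theory}\label{sec:sketch}

This section states the lemmas behind both theorems and explains how they fit together. The theorems are proved in Appendix~\ref{app:main} and the lemmas in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketchupper}

Let $\hat\btheta_t^L$, $\bSigma_t^L$ and $\kappa_t$ be the values of the variables when $j_t$ is chosen. The first lemma bounds the sum of all widths above a threshold, over the whole infinite run.

\begin{lemma}\label{lem:total}
For $L\in\DD$ let $w_t^L=w_t\ind\{w_t>e^{-L}\}$. On every trajectory,
\[
\sum_{t=1}^\infty w_t^L\le G_L:=450\,\beta_L\,d\,(L+\log d).
\]
Moreover, $G_L\le C\,\Gamma(L+\log d)$.
\end{lemma}

Let $\tau$ be the first $t$ such that $\|\hat\btheta_t^L-\btheta^*\|_{\bSigma_t^L}^2>\beta_L$ for some level $L$, with $\tau=\infty$ if there is none. This is a stopping time, and $\btheta^*\in\cC_k$ whenever $k=0$ or $t_k<\tau$.

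\begin{lemma}\label{lem:confidence}
With probability at least $1-\delta/2$, we have $\tau=\infty$.
\end{lemma}

The next lemma charges the action gap to the width, one round at a time. It has no separate term for changes of plan.

\begin{lemma}\label{lem:drift}
There is an adapted process $(X_t)$ with $|X_t|\le5H/4$ such that, on $\{t<\tau\}$, we have $X_t\ge0$ and, for every $K\ge1$,
\[
X_t+g_t\le\gamma\EE_tX_{t+1}+\frac{\gamma\nu_t}{KH}+9KHw_t .
\]
\end{lemma}

To sum such inequalities over infinitely many rounds, we need a deviation bound with no term that grows with time.

\begin{lemma}\label{lem:sum}
Let $Z_t\in[0,1]$ and $u_t\ge0$ be adapted, with $Z_t\le\gamma\EE_tZ_{t+1}+u_t$ for all $t$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\sum_{t=1}^\infty Z_t\le H\Big(4\sum_{t=1}^\infty u_t+2\log\frac2{\delta'}\Big).
\]
\end{lemma}

The last lemma is a form of the law of total variance.

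\begin{lemma}\label{lem:variance}
For all $t$, we have $W_t\le2H_*V^*(s_t)\le2H_*H$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
Fix $K$ and $L$, and give round $t$ the allowance $A_t=W_t/(KH)+9KH^2e^{-L}$. In Lemma~\ref{lem:drift}, the allowance absorbs the variance term and all widths below $e^{-L}$. By \eqref{eq:delta}, a multiple of $(X_t+\Delta_t-A_t)_+$ then satisfies the hypothesis of Lemma~\ref{lem:sum}, with $u_t$ proportional to $w_t^L$. Lemma~\ref{lem:total} gives $\sum_t(\Delta_t-A_t)_+=O(KH^2G_L)$. This sum has nonnegative terms and runs over all rounds, so it controls every set of rounds. It remains to choose $K$ and $L$.
\end{proof}

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}\label{sec:sketchlower}

In the construction of \citet{li2019nearly}, the contexts depend on the leading digits of the parameter. A kernel that is linear in the parameter cannot produce such contexts directly. We therefore store the history in the state and let the MDP \emph{estimate} the leading digits. Set
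\[
m=d-1,\qquad h=\lceil H\rceil,\qquad p_*=e^{-53},\qquad\omega=\frac{96\,\epsilon}{p_*H},\qquad J=\Big\lfloor\log_4\frac1{4\omega}\Big\rfloor .
\]
We take $c$ small enough that $\epsilon\le cH$ implies $J\ge\frac12\log(H/\epsilon)\ge1$.

\medskip\noindent\textbf{Trials.}
A state is a pair $(o,l)$, where the record $o$ is a finite list of pairs (action, binary outcome) and $l\in\{0,\dots,h\}$. The initial state is $(\emptyset,h)$. If $l\ge1$, every action leads to $(o,l-1)$, and the reward is the last outcome in $o$, or $0$ if $o$ is empty. At $(o,0)$ the reward is $0$ and a \emph{trial} takes place. Action $a$ produces an outcome $y\in\{0,1\}$ with mean
\[
p(o,a)=p_0(o,a)+\la\zb(o,a),\bvt\ra,
\]
the pair $(a,y)$ is appended to $o$, and $l$ is reset to $h$. The functions $p_0$ and $\zb$ are known and $\bvt\in[-1/3,1/3]^m$ is unknown.

In all trials below, $p,p_0\in[1/3,2/3]$ and $\|\zb\|_2\le1$. Take $\btheta^*=(\bvt,1)$. Use the features $(\zb,p_0)$ and $(-\zb,1-p_0)$ for the two outcomes, $(\mathbf 0,1)$ for deterministic moves, and zero for all other transitions. Then $\|\btheta^*\|_2^2\le d$ and $\|\bphi_V\|_2^2\le2\le d$ for $V:\cS\to[0,1]$, so Definition~\ref{def:mdp} holds.

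\medskip\noindent\textbf{Digits and calibration.}
The members of the family are indexed by $\chi\in\{\pm1\}^{m\times J}$, with $\vartheta_i=\sum_{j=1}^J\chi_{ij}4^{-j}$. Write $\vartheta_{i,<j}=\sum_{j'<j}\chi_{ij'}4^{-j'}$. The trials follow a fixed schedule of $J$ stages, after which $p=1/2$ forever.

Stage $j$ begins with $16^j$ \emph{calibration trials} for each $i\in[m]$, in which $p=(1+\vartheta_i)/2$ for every action. Let $\bar y$ be their average outcome. Define $\hat\vartheta_{ij}$ to be the possible value of $\vartheta_{i,<j}$ nearest to $2\bar y-1$. This is a known function of the record, and $|\hat\vartheta_{ij}|\le1/3$. Let $\cR_{ij}$ be the event $\{\hat\vartheta_{ij}=\vartheta_{i,<j}\}$, and put $\mu_{ij}=\omega4^j(\vartheta_i-\hat\vartheta_{ij})$. The choice of $J$ gives $|\mu_{ij}|\le1/6$.

\begin{lemma}\label{lem:calibration}
For every $\chi$ and every policy, $\cR_{ij}$ has probability at least $3/4$. On this event, $\chi_{ij}\mu_{ij}\ge2\omega/3$.
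\end{lemma}

The rest of stage $j$ consists of \emph{decision trials}. We use two designs.

\medskip\noindent\textbf{Family A.}
Here $\cA=\{\pm1\}^m$. Stage $j$ has $n_A=\lfloor m^2/\omega^2\rfloor$ decision trials, each with $p=\frac12+\frac1m\sum_ia_i\mu_{ij}$.

\begin{lemma}\label{lem:A}
For every policy, possibly randomized, some member of family A has $N(\epsilon)\ge p_*HJn_A/4$ with probability at least $p_*/4$.
\end{lemma}

\noindent\textbf{Family B.}
Here $\cA=\{\text{safe},\text{risky}\}$. Let $n_B=\lfloor\log(J/\delta)/(80\omega^2)\rfloor$ and $M=\lceil mJn_B/16\rceil$. Stage $j$ contains one \emph{test} $(i,j)$ for each $i\in[m]$, run one after another. A test lasts exactly $n_B+M$ trials and starts with $n_B$ tokens. While a token remains, the risky action spends one and has $p=\frac12+\mu_{ij}$. In all other cases $p=\frac12$.

\begin{lemma}\label{lem:B}
Let $\delta\le e^{-25}$. For every deterministic policy, some member of family B has $N(\epsilon)\ge HM$ with probability greater than $\delta$.
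\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
In family A, each stage reveals a bounded amount of information about each new digit. The learner therefore gets a constant fraction of the signs wrong in each of the $J$ stages, which gives the term $d^2J$. In family B, the learner must choose in each test between spending all tokens, which is costly if the digit is negative, and stopping early, which is far more costly if the digit is positive. Stopping early in most tests requires an error probability of order $\delta/(mJ)$ per test, and the tokens do not buy that much information. This gives the term $dJ\log(J/\delta)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that one algorithm for discounted linear kernel MDPs attains regret $\tilde O(dH^{3/2}\sqrt{|I|})$ on all sets of rounds simultaneously. For deterministic policies we determined this regret for large sets, and the sample complexity of exploration for $\epsilon\le c\sqrt{H/d}$, up to absolute constants. Two questions remain open. One is the exact logarithmic factor at coarser accuracies. The other is whether randomization can reduce the terms involving $\log(1/\delta)$ and $\log\log(H/\epsilon)$ in \eqref{eq:rate}.

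\appendix

\section{Proof of Main Theory}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $K,L\in\DD$ and let $A_t=W_t/(KH)+9KH^2e^{-L}$. Since $W_t=\gamma\nu_t+\gamma\EE_tW_{t+1}$, we have
\[
A_t-\gamma\EE_tA_{t+1}=\frac{\gamma\nu_t}{KH}+9KHe^{-L}.
\]
Also $w_t\le e^{-L}+w_t^L$. Hence Lemma~\ref{lem:drift} gives, on $\{t<\tau\}$,
\begin{equation}\label{eq:shifted}
(X_t-A_t)+g_t\le\gamma\EE_t[X_{t+1}-A_{t+1}]+9KHw_t^L .
\end{equation}
Define $Z_t=(X_t-A_t+\Delta_t)_+/(3H)\in[0,1]$. Let $u_t=3Kw_t^L$ if $t<\tau$, and $u_t=1$ otherwise. We claim that $Z_t\le\gamma\EE_tZ_{t+1}+u_t$. For $t\ge\tau$ this is trivial. For $t<\tau$, substitute $g_t=\Delta_t-\gamma\EE_t\Delta_{t+1}$ in \eqref{eq:shifted} and take positive parts.

Apply Lemma~\ref{lem:sum} with $\delta'=\delta/(16KL)$. These failure probabilities sum to $\delta/4$ over $K,L\in\DD$. Note that $2\log(2/\delta')\le2K+\beta_L/8\le KG_L$. On $\{\tau=\infty\}$ we have $X_t\ge0$, and $\sum_tu_t\le3KG_L$ by Lemma~\ref{lem:total}. Together with Lemma~\ref{lem:confidence}, this shows that with probability at least $1-3\delta/4$ we have $\tau=\infty$ and
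\begin{equation}\label{eq:master}
\sum_{t=1}^\infty\Big(\Delta_t-\frac{W_t}{KH}-9KH^2e^{-L}\Big)_+\le39KH^2G_L\qquad\text{for all }K,L\in\DD .
\end{equation}
Parts (a) and (b) are deterministic consequences of \eqref{eq:master}.

\medskip\noindent\textbf{Part (a).}
Let $|I|=n$ and $W=\sum_{t\in I}W_t$. Let $L$ be the least element of $\DD$ with $L\ge\log(edn)$. Then $ne^{-L}\le1$ and $L+\log d\le3\log(edn)$, so $G_L\le C\Gamma_n$. By \eqref{eq:master},
\[
\Reg(I)\le\frac W{KH}+40KH^2G_L\qquad\text{for all }K\in\DD .
\]
Let $x=\sqrt{W/(H^3G_L)}$ and take the least $K\in\DD$ with $K\ge x$, so that $K\le1+2x$. This gives $\Reg(I)\le81\sqrt{HG_LW}+40H^2G_L$, which proves \eqref{eq:adaptive}. Finally, $W\le2H^2n$ by Lemma~\ref{lem:variance}, and trivially $\Reg(I)\le Hn$. Since $\min\{Hn,H^2\Gamma_n\}\le H^{3/2}\sqrt{n\Gamma_n}$, we obtain \eqref{eq:worst}.

\medskip\noindent\textbf{Part (b).}
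Take the least $K,L\in\DD$ with $K\ge8H_*/\epsilon$ and $L\ge\log(612H^3/\epsilon^2)$. Then
\[
K\le1+16H_*/\epsilon\le17H/\epsilon\qquad\text{and}\qquad L+\log d\le14\,\iota_\epsilon .
\]
By Lemma~\ref{lem:variance}, $A_t\le2H_*/K+153H^3e^{-L}/\epsilon\le\epsilon/2$. Each round with $\Delta_t>\epsilon$ thus contributes at least $\epsilon/2$ to \eqref{eq:master}. Hence $N(\epsilon)\le78KH^2G_L/\epsilon$, which proves (b).

\medskip\noindent\textbf{Part (c).}
Choose $K$ and $L$ as in part (b) with $\epsilon=g_{\min}$. These values are not random. On $\{t<\tau\}$ we have $X_t-A_t\ge-g_{\min}/2$, and $g_t$ is either $0$ or at least $g_{\min}$. In both cases
\[
(X_t-A_t)_++g_t/2\le(X_t-A_t+g_t)_+\le\gamma\EE_t(X_{t+1}-A_{t+1})_++9KHw_t^L,
\]
where the second step is \eqref{eq:shifted}. By \eqref{eq:delta}, the process $Z_t'=((X_t-A_t)_++\Delta_t/2)/(3H)\in[0,1]$ satisfies $Z_t'\le\gamma\EE_tZ_{t+1}'+u_t$ with the same $u_t$ as above. One more application of Lemma~\ref{lem:sum}, with $\delta'=\delta/4$, gives $\sum_t\Delta_t\le78KH^2G_L$ on $\{\tau=\infty\}$. This proves (c). The total failure probability is at most $\delta$. \qed

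\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Part (a).}
Let $\ell=\log(H/\epsilon)$ and take $c<p_*/4$. We have $m\ge d/2$, $J\ge\ell/2$, $\omega=\Theta(\epsilon/H)$ and $\omega\le1/16$. In particular $n_A,n_B\ge1$, so rounding down changes them by at most a factor of two. Lemma~\ref{lem:A} gives $N(\epsilon)=\Omega(d^2\ell H^3/\epsilon^2)$ for all policies. Lemma~\ref{lem:B} gives $N(\epsilon)=\Omega(d\ell\log(\ell/\delta)H^3/\epsilon^2)$ for deterministic policies. Each holds on some member with probability greater than $\delta$. Choosing the family with the larger bound proves the claim for deterministic policies, and family A proves it for randomized ones.

\medskip\noindent\textbf{Part (b).}
Let $c_1$ be the constant obtained in part (a). Put $c_2=\min\{c_1,\sqrt{c_1}/6\}$ and $\epsilon=c_2\sqrt{H^3\Gamma_n/n}$. Since $H\Gamma_n\le\sqrt n$, we have $H/\epsilon\ge n^{1/4}/c_2$ and $d\le\sqrt n$. Therefore $\epsilon\le c_1H$ and
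\[
\log(edn)\le1+\tfrac32\log n\le6\log(H/\epsilon).
\]
It follows that $\Gamma_n\le36\,\Gamma(\log(H/\epsilon))$. Part (a) now gives $N(\epsilon)\ge c_1n/(36c_2^2)\ge n$ with probability greater than $\delta$. Any $n$ of these rounds have regret at least $n\epsilon=c_2H^{3/2}\sqrt{n\Gamma_n}$. Both parts hold with $c=c_2$. \qed

\section{Proof of Lemmas in Section~\ref{sec:sketchupper}}\label{app:upper}

We first record two facts about the widths and the regression weights.

\begin{lemma}\label{lem:width}
If $\btheta^*\in\cC_{j_t}$, then $[\VV\psi_t](s_t,a_t)\le\sigma_t^2$ and $b_t\le\sqrt{w_t[\VV\psi_{t,1}](s_t,a_t)}+2w_t$.
\end{lemma}
\begin{proof}
We omit the argument $(s_t,a_t)$. We have $\PP\psi_{t,2}=\VV\psi_{t,1}+(v_t-\PP\psi_{t,1})^2$, so $\VV\psi_{t,1}\le\PP\psi_{t,2}\le\sigma_t^2$. Since $\psi_{t,2}$ takes values in $[0,1]$, also $\VV\psi_{t,2}\le\PP\psi_{t,2}\le\sigma_t^2$. This proves the first claim.

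By \eqref{eq:b} and \eqref{eq:width}, $\sigma_t^2\le\PP\psi_{t,2}+b_t\le\VV\psi_{t,1}+b_t^2+b_t\le\VV\psi_{t,1}+2b_t$. Hence $b_t^2\le w_t\sigma_t^2\le w_t\VV\psi_{t,1}+2w_tb_t$. Solving this quadratic inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:weight}
On every trajectory, the widths in each epoch sum to at most $2d$. If level $L$ accepts round $t$, then $\alpha_t\le1/\sigma_t^2\le1/w_t$.
\end{lemma}
\begin{proof}
An epoch ends as soon as its widths sum to at least $d$, and each width is at most $1$. This proves the first claim.

Suppose that level $L$ accepts round $t$. Let $j=j_t\ge L$ and drop the superscript $L$. Since $w_t>e^{-j}$, we have $b_t>0$ and $w_t=b_t^2/\sigma_t^2\le\sigma_t^2$. In particular $\cC_j$ is not a single point, so it lies in the ellipsoid that level $L$ held in round $t_j$. By Cauchy--Schwarz, $b_t^2\le4\beta_L\|\xb_t\|^2_{\bSigma_{t_j}^{-1}}$.

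An update in round $i$ satisfies $\alpha_i\xb_i\xb_i^\top\preceq q_i\bSigma_i$, and hence $\bSigma_{i+1}\preceq e^{q_i}\bSigma_i$. The rounds $t_j,\dots,t-1$ lie in at most two epochs. Therefore $\bSigma_t\preceq e^{4d/(8\beta_L)}\bSigma_{t_j}\preceq2\bSigma_{t_j}$. It follows that $w_t\sigma_t^2=b_t^2\le8\beta_L\|\xb_t\|^2_{\bSigma_t^{-1}}$, which is the inequality $\alpha_t\le1/\sigma_t^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:total}}

We compare determinant and trace, as in \citet{abbasi2011improved}. Fix $L$ and $t$, and let $S$ be the sum of $q_i$ over the rounds $i<t$ accepted by level $L$. Each update multiplies the determinant by
\[
(1+q_i)(1+q_i)^{-1/2}\ge e^{q_i/4}.
\]
By Lemma~\ref{lem:weight} and $w_i>e^{-L}$, it increases the trace by at most $\alpha_i\|\xb_i\|_2^2\le d/w_i\le8\beta_Lde^{2L}q_i$. The initial matrix is a multiple of the identity with trace $\beta_L/2$. The AM--GM inequality for the eigenvalues therefore gives
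\[
e^{S/4}\le\frac{\det\bSigma_t}{\det\bSigma_1}\le\big(1+16de^{2L}S\big)^d .
\]
With $z=S/(4d)$, this reads $e^z\le1+64d^2e^{2L}z\le128d^2e^{2L}e^{z/2}$. Thus $z\le2\log128+4\log d+4L\le14(L+\log d)$. Since $t$ was arbitrary,
\begin{equation}\label{eq:sumq}
\sum_{t\text{ accepted by }L}q_t\le56\,d\,(L+\log d).
\end{equation}
So the accepted rounds have total width at most $448\beta_Ld(L+\log d)$. A round with $w_t>e^{-L}$ that is not accepted has $j_t<L$, and so lies in one of the first $L$ epochs. Such rounds have total width at most $2dL$. Adding the two contributions gives at most $G_L$. The bound $G_L\le C\Gamma(L+\log d)$ follows from \eqref{eq:beta}. \qed

\subsection{Proof of Lemma~\ref{lem:confidence}}

Fix $L$, drop it from the notation, and let $E_t=\|\hat\btheta_t-\btheta^*\|_{\bSigma_t}^2$. Then $E_1\le\beta/2$, and $E_t$ changes only in accepted rounds. Consider an accepted round $t<\tau$, and put
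\[
q=q_t,\qquad\rho=(1+q)^{-1/(2d)},\qquad u=\sqrt{\alpha_t}\,\la\xb_t,\hat\btheta_t-\btheta^*\ra,\qquad\zeta=\sqrt{\alpha_t}\,\big(y_t-\la\xb_t,\btheta^*\ra\big).
\]
By \eqref{eq:update}, $\bSigma'(\hat\btheta_{t+1}-\btheta^*)=\bSigma_t(\hat\btheta_t-\btheta^*)+\sqrt{\alpha_t}\,\zeta\xb_t$. The Sherman--Morrison formula and $\alpha_t\|\xb_t\|^2_{\bSigma_t^{-1}}=q$ give
\begin{equation}\label{eq:error}
\frac{E_{t+1}}\rho=E_t+2u\zeta+q\zeta^2-\frac{(u+q\zeta)^2}{1+q}=E_t+\frac{Y-u^2}{1+q},\qquad Y:=2u\zeta+q\zeta^2 .
\end{equation}

Lemmas~\ref{lem:width} and~\ref{lem:weight} give $\EE_t\zeta=0$, $\EE_t\zeta^2\le\alpha_t\sigma_t^2\le1$ and $\zeta^2\le\alpha_t\le1/(8\beta q)$. Also $u^2\le qE_t\le q\beta$, because $t<\tau$. Hence $|2u\zeta|\le1/\sqrt2$ and $q\zeta^2\le1/8$, and so
\[
|Y|\le1,\qquad\EE_tY\le q,\qquad\EE_tY^2\le8u^2+2q^2\EE_t\zeta^4\le8u^2+q/4 .
\]
Let $\lambda=\rho/(8(1+q))\le1/8$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
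\[
\EE_te^{\lambda Y}\le\exp\big(\lambda q+8\lambda^2u^2+\lambda^2q/4\big)\le\exp\big(\lambda u^2+q/4\big).
\]
With \eqref{eq:error}, this yields $\EE_te^{E_{t+1}/8}\le e^{(\rho E_t+2q)/8}$.

Bernoulli's inequality gives $\rho\le1-q/(2d(1+q))\le1-q/(4d)$. If $E_t\ge8d$, then $\rho E_t+2q\le E_t$. If $E_t<8d$, then $e^{(\rho E_t+2q)/8}\le e^{E_t/8}(1+q)\le e^{E_t/8}+e^dq$. In both cases,
\[
\EE_te^{E_{t+1}/8}\le e^{E_t/8}+e^dq_t .
\]
The right side of \eqref{eq:sumq} is at most $56d^2L\le56e^dL$. Summing over rounds before $\min\{n,\tau\}$ therefore gives
\[
\EE\exp\big(E_{\min\{n,\tau\}}/8\big)\le e^{\beta/16}+56e^{2d}L\qquad\text{for every }n.
\]
Apply Markov's inequality and let $n\to\infty$. By \eqref{eq:beta}, the event $\{\tau<\infty,\ E_\tau>\beta\}$ has probability at most
\[
e^{-\beta/16}+56e^{2d-\beta/8}L\le\frac\delta{16eL}+\frac{56\,\delta^2}{256L}\le\frac\delta{4L}.
\]
If $\tau<\infty$, this event occurs for some level. Since $\sum_{L\in\DD}1/L=2$, the lemma follows. \qed

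\subsection{Proof of Lemma~\ref{lem:drift}}

\noindent\textbf{Step 1: the plans.}
Since $\cC_k\subseteq\cB$, the map $Q^{(u)}\mapsto Q^{(u+1)}$ in \eqref{eq:evi} is monotone, preserves the range $[0,H]$, and is a $\gamma$-contraction in the supremum norm. As $Q^{(1)}-Q^{(0)}=r-1$, we have $\|Q^{(u+1)}-Q^{(u)}\|_\infty\le e^{-u/H}$. Hence, for all $k\ge0$,
\begin{equation}\label{eq:residual}
0\le Q_k\le H,\qquad Q_k\le r+\gamma\max_{\btheta\in\cC_k}\la\btheta,\bphi_{V_k}\ra+e^{-k}.
\end{equation}
If $\btheta^*\in\cC_k$, then $Q^{(u)}\ge Q^*$ implies $Q^{(u+1)}\ge r+\gamma\PP V^*=Q^*$. By induction, $V_k\ge V^*$ in this case.

\medskip\noindent\textbf{Step 2: the promised value.}
For a round $t$ in epoch $k$, define the function $\bar V_t=\max\{V_{k-1}-H\kappa_t,\ V_k\}$, which takes values in $[0,H]$. We claim that on every trajectory
\begin{equation}\label{eq:handover}
\bar V_{t+1}\ge\bar V_t-Hw_t\qquad\text{pointwise on }\cS .
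\end{equation}
If round $t+1$ is in the same epoch, this holds because $\kappa_{t+1}\le\kappa_t+w_t$. Otherwise $\kappa_t+w_t\ge1$, so $V_{k-1}-H\kappa_t-Hw_t\le0\le V_k$. Thus $\bar V_t-Hw_t\le V_k$. Since $\kappa_{t+1}=0$, we also have $\bar V_{t+1}\ge V_k$, which proves \eqref{eq:handover}.

Now set
\[
O_t=\frac{\bar V_t(s_t)-V^*(s_t)}H\in[-1,1],\qquad F(x)=x+\frac{x^2}4,\qquad X_t=HF(O_t).
\]
Then $|X_t|\le5H/4$. For the rest of the proof assume $t<\tau$, so that $\btheta^*\in\cC_{k-1}\cap\cC_k$. By Step 1, $O_t\ge0$ and $X_t\ge0$.

\medskip\noindent\textbf{Step 3: one transition.}
Let $j=j_t$. Put $\eta=\kappa_t$ if $j=k-1$, and $\eta=0$ if $j=k$. Then $\bar V_t\ge V_j-H\eta$, with equality at $s_t$. Define
\[
R=\frac{V_j(s_{t+1})-V^*(s_{t+1})}H-\eta-w_t .
\]
We have $R\ge-2$ because $V_j\ge V^*$, and $R\le O_{t+1}$ by \eqref{eq:handover}. By \eqref{eq:residual}, \eqref{eq:b} and $e^{-j}\le w_t$,
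\[
HO_t+g_t=Q_j(s_t,a_t)-Q^*(s_t,a_t)-H\eta\le\gamma[\PP(V_j-V^*)](s_t,a_t)+\gamma Hb_t+w_t-H\eta .
\]
Since $[\PP(V_j-V^*)](s_t,a_t)=H(\EE_tR+\eta+w_t)$, it follows that
\begin{equation}\label{eq:onestep}
O_t+g_t/H\le\gamma\EE_tR+\gamma b_t+2w_t .
\end{equation}

\noindent\textbf{Step 4: convexity.}
The function $F$ is convex, increasing on $[-2,\infty)$, and vanishes at $0$. Therefore
\begin{align}
\gamma\EE_tF(O_{t+1})&\ge\gamma\EE_tF(R)=\gamma F(\EE_tR)+\tfrac\gamma4\Var_tR\ge F(\gamma\EE_tR)+\tfrac\gamma4\Var_tR\notag\\
&\ge F(O_t)+F'(O_t)(\gamma\EE_tR-O_t)+\tfrac\gamma4\Var_tR\notag\\
&\ge F(O_t)+g_t/H-\tfrac32\gamma b_t-3w_t+\tfrac\gamma4\Var_tR.\label{eq:convex}
\end{align}
The last step uses \eqref{eq:onestep} and $F'(O_t)\in[1,3/2]$. Up to a term known in round $t$, $\psi_{t,1}(s_{t+1})$ equals $V^*(s_{t+1})/H+R$. Lemma~\ref{lem:width}, the triangle inequality for standard deviations and AM--GM thus give
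\[
\tfrac32b_t\le\frac{3\sqrt{w_t\nu_t}}{2H}+\tfrac32\sqrt{w_t\Var_tR}+3w_t\le\frac{\nu_t}{KH^2}+\tfrac14\Var_tR+\Big(\frac{9K}{16}+\frac94+3\Big)w_t .
\]
Substitute this in \eqref{eq:convex}. The terms in $\Var_tR$ cancel, and the total coefficient of $w_t$ is at most $9K/16+33/4\le9K$. Multiplying by $H$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Let $\bar Z_t=\EE_tZ_{t+1}\in[0,1]$. The process
\[
(2-Z_t)\prod_{i<t}\frac{2-Z_i}{2-\bar Z_i}
\]
is a nonnegative martingale whose initial value is at most $2$. By Ville's maximal inequality, with probability at least $1-\delta'$ it never exceeds $2/\delta'$. Since $2-Z_t\ge1$, on this event
\[
\sum_{i<t}\log\frac{2-Z_i}{2-\bar Z_i}\le\log\frac2{\delta'}\qquad\text{for all }t.
\]
As $\gamma(2-\gamma)\le1$, the hypothesis gives $\bar Z_i\ge(2-\gamma)(Z_i-u_i)$, and so $\bar Z_i-Z_i\ge Z_i/H-2u_i$. Using $\log x\ge1-1/x$ and $2-Z_i\in[1,2]$, we get
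\[
\log\frac{2-Z_i}{2-\bar Z_i}\ge\frac{\bar Z_i-Z_i}{2-Z_i}\ge\frac{Z_i}{2H}-2u_i .
\]
Sum over $i<t$, rearrange, and let $t\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Let $f=V^*-\inf V^*$, which takes values in $[0,H_*]$. Write $r_t=r(s_t,a_t)$ and $\bar f_t=[\PP f](s_t,a_t)$. The Bellman equation and $\inf V^*\ge0$ give $f(s_t)\le r_t+g_t+\gamma\bar f_t$. By convexity of the square,
\[
\gamma\bar f_t^2\ge(\gamma\bar f_t)^2\ge f(s_t)^2+2f(s_t)\big(\gamma\bar f_t-f(s_t)\big)\ge f(s_t)^2-2H_*(r_t+g_t).
\]
Hence $\gamma\nu_t\le\gamma\EE_tf(s_{t+1})^2-f(s_t)^2+2H_*(r_t+g_t)$. Apply this in round $t+i$, multiply by $\gamma^i$, take $\EE_t$ and sum over $i\ge0$. The squares telescope to $-f(s_t)^2\le0$. By \eqref{eq:delta}, the remaining terms sum to $2H_*(V_t^\pi+\Delta_t)=2H_*V^*(s_t)$. \qed

\section{Proof of Lemmas in Section~\ref{sec:sketchlower}}\label{app:lower}

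We begin with facts used for both families. Since $\gamma\ge1/2$, we have $1/8\le\gamma^h\le1/e$. Seen from the round of a trial, the outcome $1$ is worth $\bar h=\sum_{l=1}^h\gamma^l\ge H/4$. If a trial takes place in round $t'$, then \eqref{eq:delta} gives
\begin{equation}\label{eq:delay}
\Delta_t\ge\EE_t[g_{t'}]/8\qquad\text{for }t'-h\le t\le t'.
\end{equation}
These blocks of $h+1\ge H$ rounds are disjoint for different trials.

We use two standard facts about the Kullback--Leibler divergence. First, for laws $\cP,\cP'$ and any event $\cG$, the data processing inequality implies
\begin{equation}\label{eq:change}
\cP(\cG)\log\frac1{\cP'(\cG)}\le\KL(\cP\|\cP')+\log2 .
\end{equation}
Second, Bernoulli laws with means $p,p'\in[1/3,2/3]$ have divergence at most $(p-p')^2/(p'(1-p'))\le\frac92(p-p')^2$.

Let $\chi$ and $\chi'$ differ only in the digit $(i,j)$, and consider the laws of the trajectory up to the end of stage $j$. In stage $j'\le j$, for a given record and action, the change of digit moves $p$ by
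\begin{itemize}
\item $4^{-j}$ in each of the $16^{j'}$ calibration trials of coordinate $i$;
\item $2\omega4^{j'-j}/m$ in each of the $n_A$ decision trials of family A;
\item $2\omega4^{j'-j}$ in each trial of test $(i,j')$ of family B that spends a token, of which there are at most $n_B$.
\end{itemize}
No other trial is affected. The chain rule and $\frac92\sum_{j'\le j}16^{j'-j}\le5$ give
\begin{equation}\label{eq:kl}
\KL\le25\quad\text{in family A},\qquad\KL\le5+20n_B\omega^2\le5+\tfrac14\log(J/\delta)\quad\text{in family B}.
\end{equation}

Finally, let $\bar\cP$ be the joint law of a uniformly random $\chi$ and the trajectory. It suffices to prove Lemmas~\ref{lem:A} and~\ref{lem:B} under $\bar\cP$, because some $\chi$ attains at least the average probability.

\subsection{Proof of Lemma~\ref{lem:calibration}}

The remainder $\vartheta_i-\vartheta_{i,<j}$ has sign $\chi_{ij}$, and its absolute value lies between $\frac23\cdot4^{-j}$ and $\frac43\cdot4^{-j}$. This proves the second claim.

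For $j=1$ the event $\cR_{ij}$ is certain. For $j\ge2$, the possible values of $\vartheta_{i,<j}$ are odd multiples of $4^{1-j}$, so they are at least $8\cdot4^{-j}$ apart. Hence $\cR_{ij}$ holds whenever $|2\bar y-1-\vartheta_i|\le2\cdot4^{-j}$. The variable $2\bar y-1$ has mean $\vartheta_i$ and variance at most $16^{-j}$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:A}}

Fix a decision trial of stage $j$, held in round $t'$, and let $a$ be the action taken. Call coordinate $i$ \emph{wrong} if $\cR_{ij}$ holds and $a_i\ne\chi_{ij}$. Let $\varphi$ be the fraction of wrong coordinates. Neither the action nor the outcome affects the success probabilities of later trials. Hence, by Lemma~\ref{lem:calibration},
\begin{equation}\label{eq:gapA}
g_{t'}=\frac{\bar h}m\sum_i\big(|\mu_{ij}|-a_i\mu_{ij}\big)\ge\frac{H\omega}3\,\varphi .
\end{equation}

Let $\chi$ and $\chi'$ differ only in the digit $(i,j)$. The event $\cR_{ij}$ is the same set of trajectories for both, and it has probability at least $3/4$ under $\chi$. So under $\chi$, either coordinate $i$ is wrong with probability at least $1/4$, or $\cR_{ij}\cap\{a_i=\chi_{ij}\}$ has probability at least $1/2$. In the second case, \eqref{eq:change} and \eqref{eq:kl} show that this event has probability at least $e^{-52}$ under $\chi'$, and on it coordinate $i$ is wrong for $\chi'$. Averaging over such pairs and over $i$, we find that $\varphi$ has mean at least $p_*$ under $\bar\cP$.

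A $[0,1]$-valued variable with mean at least $p$ is at least $p/2$ with probability at least $p/2$. Apply this to $\EE_t\varphi$, computed under the true $\chi$, for any $t\in[t'-h,t']$. By \eqref{eq:delay} and \eqref{eq:gapA}, with $\bar\cP$-probability at least $p_*/2$,
\[
\Delta_t\ge H\omega p_*/48=2\epsilon .
\]
Over all decision trials there are $(h+1)Jn_A$ such rounds $t$. Apply the same fact to the fraction of these rounds with $\Delta_t>\epsilon$. This fraction is at least $p_*/4$ with probability at least $p_*/4$. \qed

\subsection{Proof of Lemma~\ref{lem:B}}

Call a trial in round $t'$ \emph{costly} if $g_{t'}\ge16\epsilon$, and let $D$ be the number of costly trials. The policy is deterministic, and so are the $h$ moves before a trial. Hence $\EE_tg_{t'}=g_{t'}$ in \eqref{eq:delay}, and $N(\epsilon)\ge HD$. It suffices to show that $\bar\cP(D\ge M)>\delta$.

\medskip\noindent\textbf{Step 1: the gaps.}
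Consider a trial of test $(i,j)$ with $u\ge1$ tokens left and $v\ge1$ trials left, counting the present one. Nothing in the test affects the timing or the success probabilities of trials after the test. The optimal value therefore exceeds the value of playing safe for the rest of the test, and optimally afterwards, by
\[
\Phi(u,v)=\bar h\,(\mu_{ij})_+\sum_{l=0}^{\min\{u,v\}-1}\gamma^{(h+1)l}.
\]
If $\mu_{ij}<0$, the risky action has gap $\bar h|\mu_{ij}|$. If $\mu_{ij}>0$, the safe action has gap
\[
\Phi(u,v)-\gamma^{h+1}\Phi(u,v-1)\ge(1-1/e)\,\bar h\mu_{ij}.
\]
On $\cR_{ij}$, Lemma~\ref{lem:calibration} shows that in either case the gap is at least $H\omega/10\ge16\epsilon$.

Call a test \emph{exhausted} if all its tokens are spent, and \emph{abandoned} otherwise. Suppose that $\cR_{ij}$ holds. If $\chi_{ij}=-1$ and the test is exhausted, it contains $n_B$ costly trials. If $\chi_{ij}=1$ and the test is abandoned, it contains more than $M$ costly trials. We say that test $(i,j)$ \emph{fails} if $\cR_{ij}$ holds, $\chi_{ij}=1$ and the test is abandoned.

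\medskip\noindent\textbf{Step 2: counting abandoned tests.}
Let $\cG_{ij}$ be the event that no test before $(i,j)$ fails, $\cR_{ij}$ holds, and test $(i,j)$ is abandoned. This event is determined by the trajectory up to the end of stage $j$ and the digits other than $\chi_{ij}$.

Suppose for contradiction that $\bar\cP(D\ge M)\le\delta$. The event $\cG_{ij}\cap\{\chi_{ij}=1\}$ says that $(i,j)$ is the first test to fail. These events are disjoint and each implies $D\ge M$. Hence
\begin{equation}\label{eq:plus}
\sum_{i,j}\bar\cP(\cG_{ij},\ \chi_{ij}=1)\le\delta .
\end{equation}
By Lemma~\ref{lem:calibration}, the expected number of tests for which $\chi_{ij}=-1$ and $\cR_{ij}$ holds is at least $3mJ/8$. On $\{D<M\}$, no test fails and at most $mJ/16$ of these tests are exhausted, so $\cG_{ij}$ holds for all the others. Therefore
\begin{equation}\label{eq:minus}
\sum_{i,j}\bar\cP(\cG_{ij},\ \chi_{ij}=-1)\ge\Big(\frac38-\frac1{16}-\delta\Big)mJ\ge\frac{mJ}4 .
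\end{equation}

\noindent\textbf{Step 3: change of measure.}
Draw $(i,j)$ uniformly, draw all digits other than $\chi_{ij}$ uniformly, set $\chi_{ij}=\pm1$, and run the policy to the end of stage $j$. Let $\cP^\pm$ be the joint law of $(i,j)$, the other digits and this trajectory. Let $\cG$ be the event that $\cG_{ij}$ holds for the drawn pair. By \eqref{eq:plus} and \eqref{eq:minus},
\[
\cP^+(\cG)\le\frac{2\delta}{mJ},\qquad\cP^-(\cG)\ge\frac12 .
\]
The divergence $\KL(\cP^-\|\cP^+)$ is an average of divergences bounded in \eqref{eq:kl}. So \eqref{eq:change} gives
\[
\frac12\log\frac{mJ}{2\delta}\le5+\frac14\log\frac J\delta+\log2 .
\]
This implies $\log(J/\delta)\le20+6\log2<25$, which contradicts $\delta\le e^{-25}$. \qed

\end{document}
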